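\documentclass[twoside,a4paper]{article}

\usepackage{theorem}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{enumerate}

\newtheorem{theorem}{\sc Theorem}[section]
\newtheorem{definition}{\sc Definition}[section]
\newtheorem{example}{\sc Example}[section]
\newtheorem{observation}{\sc Observation}[section]

\newcommand{\qed}{\hskip 10pt $\Box$}
\newenvironment{proof}{\par {\sc Proof.\hskip 5pt}}{\hfill \qed \par}

\newcommand{\R}{{\mathbb R}}
\newcommand{\Q}{{\mathbb Q}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\conv}{\mathrm{conv}}
\newcommand{\aff}{\mathrm{aff}}
\newcommand{\Vol}{\mathrm{Vol}}
\newcommand{\vol}{\mathrm{vol}}

\title{Integral maximal lattice-free simplices of smallest volume}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We ask how small an integral maximal lattice-free simplex can be. In
dimension $d$, those with vertices on the coordinate axes have normalized
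volume at least $d^d$. We prove that the minimum over all integral maximal
lattice-free simplices is $d^{(1+o(1))\log_2\log_2 d}$, and that the same
formula holds for polytopes. In each dimension $d=2^g-1\geq 7$ we also give an
explicit simplex of quasi-polynomial volume with only $2(d+1)$ integer points,
the least number possible.
\end{abstract}


\section{Introduction}

A polytope $P\subseteq\R^d$ is integral if all its vertices belong to $\Z^d$.
Its normalized volume $\Vol(P)$ is its volume in $\aff(P)$, scaled so that a
simplex whose vertices form an affine basis of $\aff(P)\cap\Z^d$ has volume
one. Thus $\Vol(P)$ is a positive integer, and $\Vol(P)=d!\,\vol(P)$ if $P$
has dimension $d$. We study this number for a class of polytopes that comes
from cutting plane theory.

\begin{definition}
A $d$-dimensional closed convex set in $\R^d$ is lattice-free if no integer
point lies in its interior. It is maximal lattice-free if, in addition, no
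other lattice-free set contains it.
\end{definition}

By a theorem of Lov\'asz \cite[Proposition 3.3]{lovasz}, a lattice-free
polytope is maximal if and only if the relative interior of every facet meets
$\Z^d$.

Andersen, Wagner, and Weismantel \cite{anwawe} found that there are seven
integral maximal lattice-free simplices in dimension three, up to unimodular
equivalence. They also showed that
$\conv(0,\lambda_1e_1,\dots,\lambda_de_d)$ can be maximal lattice-free only if
$\sum_j 1/\lambda_j=1$, and they conjectured that the number of integral
maximal lattice-free simplices is finite in each dimension. This was proved,
for polytopes as well, by Averkov, Wagner, and Weismantel \cite{avwawe} and by
Nill and Ziegler \cite{nizi}. These papers and their successors (see e.g.\
\cite{averkov,avkrni}) ask how large and how numerous such polytopes can be.
In particular, the volume can be doubly exponential in $d$
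\cite[Remark 3.10]{avwawe}.

Here we ask the opposite question: \emph{how much volume does maximality
force?} For simplices, the smallest normalized volume is $4$ in dimension two
and, by \cite{anwawe}, it is $16$ in dimension three. The simplices with
vertices on the coordinate axes have normalized volume
$\lambda_1\cdots\lambda_d\geq d^d$, by the inequality of the arithmetic and
geometric means. We know of no earlier work on the minimum in general
dimension.

We show that the minimum is far below $d^d$, yet not polynomial: it is
$d^{(1+o(1))\log_2\log_2 d}$. The lower bound holds for all integral maximal
lattice-free polytopes. It starts from the parity argument by which
\cite[Observation 3.1]{anwawe} restricts the integer points inside the facets,
an argument familiar from the Helly theorem for the integer lattice
\cite{bell,doignon,scarf}. The upper bound builds on an infinite family of
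simplices that begins with the smallest of the seven in \cite{anwawe}.

Section \ref{main} explains the method and states the main result. The family
just mentioned is the subject of Section \ref{few}. The two bounds are proved
in Sections \ref{lower} and \ref{upper}. All logarithms are to base two.


\section{Simplices of smallest volume} \label{main}

Let $\sigma(d)$ be the smallest normalized volume of an integral maximal
lattice-free simplex in $\R^d$, and let $\tau(d)$ be the corresponding minimum
over polytopes.

To bound $\tau(d)$ from below, we pick one integer point inside each facet.
These points are distinct modulo $2$. Consequently their combinations with
coefficients $1,2,4,\dots$ are all distinct, and small dilates of the polytope
contain many integer points. This forces a large volume once we know that the
chosen points lie in an affine space of small dimension. We prove that this
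dimension is at most $4(\log\Vol(P))^2+1$.
\bigskip

To bound $\sigma(d)$ from above, we prescribe one point inside each facet in
barycentric coordinates, and let these points and the vertices generate the
lattice. Such descriptions of integral simplices are standard (see e.g.\
Reznick \cite{reznick}). Let $U$ be a set of $d+1$ indices, and let
$p^t\in\Q^U$, $t\in U$, satisfy
\begin{equation} \label{rows}
  p^t_t=0, \qquad p^t_u>0 \quad (u\neq t), \qquad \sum_{u\in U}p^t_u=1.
\end{equation}
Put $\Lambda:=\Z^U+\sum_{t\in U}\Z p^t$.

\begin{observation} \label{setup}
Suppose that no $z\in\Lambda$ has all coordinates positive and coordinate sum
$1$. Then there is an integral maximal lattice-free simplex $S\subseteq\R^d$
with $\Vol(S)=[\Lambda:\Z^U]$. In barycentric coordinates, its integer points
are the nonnegative vectors in $\Lambda$ with coordinate sum $1$.
\end{observation}

\begin{proof}
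Let $\Lambda_j$ consist of the vectors in $\Lambda$ with coordinate sum $j$.
Choose an affine bijection $\aff(\Lambda_1)\to\R^d$ that maps $\Lambda_1$ onto
$\Z^d$, and let $S$ be the image of $\conv(e_u:u\in U)$. Then $S$ is integral
and lattice-free, and it is maximal by \eqref{rows}. Its normalized volume is
$[\Lambda_0:\Lambda_0\cap\Z^U]$. This equals $[\Lambda:\Z^U]$ because
$\Lambda=\Lambda_0+\Z^U$.
\end{proof}
\bigskip

We take $U=\{0,\dots,d\}$ and, for almost all $u$, we set $p^t_u=(t-u)^2/D$
with a common denominator $D$. Vectors that depend quadratically on $t$
generate a group of rank three, so they contribute only a polynomial factor to
the index. However, they also generate interior points, such as the one with
coordinates $((t-u)^2+2)/D$. To exclude these, we add correction terms in
$(\log d)^{O(1)}$ coordinates. The corrections record the binary digits of the
residues of $t$ modulo several small primes $m$. A hypothetical interior point
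$z$ is then ruled out in five steps.

\begin{enumerate}[I)]
  \item Most coordinates of $z$ have the form $z_u=(hu^2-2Tu+Y)/D$, with
    integers $h,T,Y$ of controlled size.
  \item The sum of the corrected coordinates forces $h\in\{0,1\}$.
  \item The corrected coordinates single out a residue modulo each prime $m$.
  \item This residue gives a congruence modulo $m^2$. Together, the
    congruences force $h=1$ and $Y=T^2$.
  \item No value of $T$ is compatible with $z>0$.
\end{enumerate}

Since a residue modulo $m$ yields information modulo $m^2$, it suffices to
record $(1+o(1))\log d$ digits. Each digit multiplies the index by
$(\log d)^{1+o(1)}$. This is what makes the two bounds meet.

\begin{theorem} \label{thm.main}
There is an absolute constant $C$ such that, for all sufficiently large $d$,
\[
  d^{\,\log\log d-\log\log\log d-4}\ \leq\ \tau(d)\ \leq\ \sigma(d)\ \leq\
  d^{\,\log\log d+C\sqrt{\log\log d}}.
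\]
In particular, both $\sigma(d)$ and $\tau(d)$ equal $d^{(1+o(1))\log\log d}$.
\end{theorem}

The size of the second-order term in the exponent is left open.


\section{Simplices with few integer points} \label{few}

For $d\geq2$, an integral maximal lattice-free simplex contains at least
$2(d+1)$ integer points, namely its vertices and one point inside each facet.
We now describe simplices for which equality holds. They belong to the class
with exactly one integer point inside each facet, which Basu, Cornu\'ejols,
and K\"oppe \cite{bacoko} studied in connection with lifting.

For $x,v\in\{0,1\}^g$ let
\begin{equation} \label{hamming}
  \delta(x,v):=\sum_{j=1}^g v_j+\sum_{j=1}^g x_j(1-2v_j)
\end{equation}
be the Hamming distance. For every $x$ we have $\sum_v\delta(x,v)=g2^{g-1}$.
Read for real $x$, the inequalities $\delta(x,v)\geq0$ define the well-known
maximal lattice-free cross-polytope around the unit cube. We will use their
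$2^g$ slacks as barycentric coordinates.

Recall that a function on $\{0,1\}^g$ is affine if and only if its alternating
sum over the four corners of every two-dimensional face is zero.

\begin{observation} \label{cube}
Let $f(v)=f_0+\sum_{j=1}^g f_jv_j$ be nonnegative on $\{0,1\}^g$. If
$f_1,\dots,f_g$ are odd integers and $\sum_v f(v)=g2^{g-1}$, then
$f=\delta(x,\cdot)$ for some $x\in\{0,1\}^g$.
\end{observation}

\begin{proof}
The mean of $f$ is $g/2$, so its minimum is $\frac12(g-\sum_{j=1}^g|f_j|)$.
This number is nonnegative. Hence $|f_j|=1$ for $j=1,\dots,g$, and the minimum
is $0$. Let $x$ be the point where it is attained.
\end{proof}

\begin{theorem} \label{thm.few}
Let $g\geq3$ and $d=2^g-1$. There is an integral maximal lattice-free simplex
in $\R^d$ with exactly $2(d+1)$ integer points and with normalized volume
$(g2^{g-1})^g$.
\end{theorem}

\begin{proof}
Put $U:=\{0,1\}^g$, $n:=g2^{g-1}$, and $p^x:=\delta(x,\cdot)/n$. Then
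\eqref{rows} holds. Let $A\cong\Z^{g+1}$ be the group of integer-valued affine
functions on $U$, and let $\Gamma$ be the subgroup generated by the functions
$\delta(x,\cdot)$. By \eqref{hamming}, $\Gamma$ is also generated by
$\sum_jv_j$ and $1-2v_1,\dots,1-2v_g$. The determinant of these $g+1$ functions
is $\pm n$. Hence $[A:\Gamma]=n$ and $nA\subseteq\Gamma$. Since
$n\Lambda=\Gamma+n\Z^U$ and $\Gamma\cap n\Z^U=nA$, we get
\[
  [\Lambda:\Z^U]=[\Gamma:nA]=n^g.
\]

Let $z\in\Lambda$ be nonnegative with coordinate sum $1$, and suppose that $z$
is not a unit vector. By Observation \ref{setup}, it suffices to show that $z$
is one of the $p^x$. Put $f:=nz$. The alternating sum of $f$ over a
two-dimensional face is a multiple of $n$ of absolute value at most $n$. If it
is $\pm n$, then $f$ is supported on two opposite corners $v,v'$ of that face,
and $0<f(v)<n$. As $g\geq3$, some other two-dimensional face contains $v$ but
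not $v'$. The alternating sum over that face is $\pm f(v)$, which is not a
multiple of $n$. So all alternating sums vanish, and
$f\in A\cap(\Gamma+n\Z^U)=\Gamma$.

Write $f=\sum_xc_x\delta(x,\cdot)$ with $c_x\in\Z$. Summing over $U$ gives
$\sum_xc_x=1$. Therefore the coefficient $\sum_xc_x(1-2x_j)$ of $v_j$ in $f$ is
odd, and Observation \ref{cube} applies.
\end{proof}

\begin{example}
For $g=2$ the proof still excludes interior points, since a positive $f$ has
alternating sum of absolute value less than $n$. We obtain a tetrahedron of
normalized volume $16$. By its volume, it is the simplex $S_4$ of
\cite{anwawe}. For $g=3$ and $g=4$ we obtain $\sigma(7)\leq1728$ and
$\sigma(15)\leq2^{20}$, to be compared with $7^7=823543$ and
$15^{15}>4\cdot10^{17}$. $\hfill\diamond$
\end{example}

These simplices have volume $d^{(1+o(1))\log d}$, so by Theorem \ref{thm.main}
they are not the smallest for large $d$. In Section \ref{upper} we use the same
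mechanism on many cubes of dimension about $\sqrt{\log\log d}$.


\section{Details on the lower bound} \label{lower}

Let $P\subseteq\R^d$ be an integral polytope of dimension $d$, and let
$Q\subseteq P$ be an integral polytope of dimension $K$. By the
\emph{projection along $Q$} we mean a linear map $\pi:\R^d\to\R^{d-K}$ that is
constant on $Q$ and satisfies $\pi(\Z^d)=\Z^{d-K}$. The dimension of a finite
set is that of its affine hull, and a point has normalized volume $1$. We need
two standard facts.

\begin{observation} \label{tools} \quad
\begin{enumerate}[(a)]
  \item For every integer $t\geq1$ we have
    $|tQ\cap\Z^d|\leq\Vol(Q)\binom{K+t}{t}$.
  \item We have $\Vol(Q)\,\Vol(\pi(P))\leq\Vol(P)$.
\end{enumerate}
\end{observation}

\begin{proof}
(a): After triangulating, we may assume that $Q$ is a simplex with vertices
$w^0,\dots,w^K$. An integer point of $tQ$ has the form $\sum_i\alpha_iw^i$ with
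$\alpha_i\geq0$ and $\sum_i\alpha_i=t$. The vector of fractional parts of the
$\alpha_i$ takes at most $\Vol(Q)$ values. Once it is fixed, the integer parts
are $K+1$ nonnegative integers with a prescribed sum of at most $t$. This
leaves at most $\binom{K+t}{t}$ choices.

(b): Let $H:=\aff(Q)$, and let $P|H^\perp$ be the orthogonal projection of $P$
along $H$. The inequality of Rogers and Shephard \cite{rosh} states that
\[
  \vol_K(P\cap H)\,\vol_{d-K}(P|H^\perp)\leq\binom dK\vol_d(P).
\]
The determinants of the lattices $\Z^d\cap H$ and $\Z^d|H^\perp$ have product
$1$. Multiplying by $K!\,(d-K)!$ and using $Q\subseteq P\cap H$ gives the
claim.
\end{proof}

\begin{definition}
A point of a polytope $P$ is deep if it lies in the relative interior of a
convex subset of $P$ of dimension at least $\dim P-1$.
\end{definition}

Points in the relative interior of a facet are deep. If $\dim P\geq2$, then no
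vertex is deep. A linear map commutes with taking relative interiors and does
not increase the codimension of a convex subset of $P$. Hence a projection
$\pi$ maps deep points of $P$ to deep points of $\pi(P)$.

\begin{theorem} \label{thm.deep}
If $X$ is a nonempty set of deep integer points of an integral polytope $P$,
then $\dim X\leq4(\log\Vol(P))^2+1$.
\end{theorem}

\begin{proof}
We may assume that $P\subseteq\R^d$ has dimension $d$, and we use induction on
$d$. Put $K:=\dim X$ and $\lambda:=\log\Vol(P)$. There is nothing to prove
unless $K\geq2$.

Suppose that $K<d$. Then some edge of $P$ is not parallel to $\aff(X)$. The
projection along this edge preserves the dimension of $X$, and by Observation
\ref{tools}(b) it does not increase the volume of $P$. The claim follows by
induction.

Now let $K=d$ and put $t:=\lfloor2\lambda\rfloor+1$. If $K<t$, then
$2\leq K\leq2\lambda$ and so $K\leq4\lambda^2$. Thus we may assume $t\leq K$.
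The polytope $P$ contains at least $2K+2$ integer points, since it has at least
$K+1$ vertices and at least $K+1$ deep integer points. From these points we can
form at least $\binom{2K+1+t}{t}$ multisets of size $t$, and the sum of each
multiset lies in $tP\cap\Z^d$. Moreover,
\[
  \binom{2K+1+t}{t}\Big/\binom{K+t}{t}
  =\prod_{i=1}^t\Big(1+\frac{K+1}{K+i}\Big)
  \geq\Big(\frac32\Big)^t>2^\lambda=\Vol(P).
\]
By Observation \ref{tools}(a), two different multisets have the same sum. The
points occurring in them form an affinely dependent set of at most $2t$
elements. Its convex hull $Q$ satisfies $1\leq\dim Q\leq2t-2\leq4\lambda$. As
$Q$ contains at least $\dim Q+2$ integer points, $\Vol(Q)\geq2$.

Let $\pi$ be the projection along $Q$. By Observation \ref{tools}(b), we have
$0\leq\log\Vol(\pi(P))\leq\lambda-1$. Applying the induction hypothesis to
$\pi(X)$ gives
\[
  K\leq\dim Q+\dim\pi(X)\leq4\lambda+4(\lambda-1)^2+1\leq4\lambda^2+1,
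\]
where the last step uses $\lambda\geq1$.
\end{proof}
\bigskip

We can now prove the first inequality of Theorem \ref{thm.main}. Let
$P\subseteq\R^d$ be an integral maximal lattice-free polytope, and put
$k:=\log d$ and $\lambda:=\log\Vol(P)$. We may assume $\lambda\leq k\log k$.
Let $X$ consist of one integer point from the relative interior of each facet,
and put $Q:=\conv(X)$ and $K:=\dim X$. Then $|X|>d$. By Theorem
\ref{thm.deep}, we have $K+1\leq k^3$ for large $d$.

The midpoint of two different points of $X$ lies in the interior of $P$. Hence
the points of $X$ are pairwise incongruent modulo $2$. It follows that, for
every $j\geq1$, the sums
\[
  x^0+2x^1+\dots+2^{j-1}x^{j-1}, \qquad x^0,\dots,x^{j-1}\in X,
\]
are pairwise different. Indeed, the parity of the sum determines $x^0$, and we
can then subtract $x^0$, divide by $2$, and repeat. All these sums lie in $tQ$,
where $t:=2^j-1$. The two parts of Observation \ref{tools} yield
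\[
  d^{\,j}\leq\Vol(Q)\binom{K+t}{t}\leq\Vol(P)\,(K+1)^t,
\]
and so $jk\leq\lambda+3t\log k$. Choose $j:=\lfloor\log(k/\log k)\rfloor$. Then
$t\log k\leq k$, and therefore
\[
  \lambda\geq k(j-3)\geq k(\log k-\log\log k-4).
\]
This is the asserted bound on $\tau(d)$.


\section{Details on the upper bound} \label{upper}

Throughout this section $d$ is sufficiently large, and the constants in the
$O$-notation are absolute. We first define the vectors $p^t$ and estimate the
index of $\Lambda$. Afterwards we carry out steps I) to V) of Section
\ref{main}.

\subsection*{The parameters}

Put
\[
  k:=\log d, \qquad g:=\big\lceil\sqrt{\log(8k)}\,\big\rceil, \qquad
  B:=2^{g^2}.
\]
Then $8k\leq B\leq8k\cdot4^g=O(k^2)$. By the prime number theorem, the product
of the primes in $(\frac34B,B]$ is $e^{(1/4+o(1))B}$, which exceeds $kd$. Let
$\mathcal M$ be an inclusion-minimal set of these primes whose product $R$ is
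at least $kd$, and put $q:=|\mathcal M|$. Then $kd\leq R\leq kdB$ and
$(B/2)^q\leq R\leq B^q$. Taking logarithms, we find
\begin{equation} \label{digits}
  k\leq qg^2\leq k+O(k/\log k).
\end{equation}
In particular, $q$ and $g$ both tend to infinity with $d$. Let
\[
  N:=5qg(g+1)2^{g-1}.
\]
This number is even, and $N=O(k2^g)$. Since $4NR^2\leq d^3$, we can choose an
integer $F$ with
\[
  2d^3\leq F\leq3d^3 \qquad\text{and}\qquad 4NR^2\mid F.
\]
Finally, let $D:=(g+1)F$ and $U:=\{0,\dots,d\}$.

\subsection*{The quadratic terms}

Write $F=\mu+\nu d+\sum_{u=2}^{d-1}u^2$ with integers $1\leq\mu\leq d$ and
$1\leq\nu\leq3d^2$. We define integer polynomials of degree at most two by
\begin{align*}
  \ell_u(t)&:=(t-u)^2 \quad (2\leq u\leq d-1), &
  \ell_1(t)&:=\mu(t-1)^2, \\
  \ell_0(t)&:=F-\ell_1(t)-\dots-\ell_d(t), &
  \ell_d(t)&:=\nu(d-t).
\end{align*}
The polynomial $\ell_0$ is concave, with $\ell_0(0)=0$ and
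$\ell_0(d)>F-2d^3\geq0$. Hence it is positive on $(0,d]$ and nonpositive on
$(-\infty,0]$. For $t,u\in U$ we thus have
\begin{equation} \label{ell}
  \ell_t(t)=0, \qquad \ell_u(t)>0 \quad (u\neq t), \qquad
  \sum_{u\in U}\frac{\ell_u(t)}{D}=\frac1{g+1}.
\end{equation}

\subsection*{The correction terms}

The terms below are the slacks of big-$M$ constraints, as commonly used in
integer programming, applied to residues in the manner of modular arithmetic.
Describing the points of a parabola by binary digits is an idea that also
occurs in \cite{korisazi}, where it yields $0/1$-polytopes with large planar
shadows.

An integer $r\in[0,B)$ has $g^2$ binary digits. For $a\in\{0,\dots,g-1\}$ let
$r[a]\in\{0,1\}^g$ be the vector of its digits in the positions
$a,a+g,\dots,a+(g-1)g$. With
$\langle v\rangle_a:=\sum_{j=1}^gv_j2^{a+(j-1)g}$ we have
$r=\sum_a\langle r[a]\rangle_a$.

For $m\in\mathcal M$ and $t\in U$ define integers $r_m(t)\in[0,m)$ and
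$w_m(t)\in[0,m^2)$ by
\[
  r_m(t)\equiv t \pmod m, \qquad w_m(t)\equiv2t-r_m(t)\pmod{m^2}.
\]
Put $x_{m,a}(t):=r_m(t)[a]$ and $y_{m,a}(t):=\langle x_{m,a}(t)\rangle_a$, so
that $\sum_ay_{m,a}=r_m$.

A \emph{label} is a tuple $(m,a,v,\omega)$, where $m\in\mathcal M$,
$0\leq a<g$, $v\in\{0,1\}^g$, and $\omega$ is one of the five functions
$0,1,-1,w_m,-w_m$. There are $L:=5qg2^g=O(k^2)$ labels. Those with the same
pair $(m,a)$ form a \emph{block}. To each label we attach the function
\begin{equation} \label{eta}
  \eta_{m,a,v,\omega}(t):=\frac{\delta(x_{m,a}(t),v)}{N}
  +\frac{\big(y_{m,a}(t)-\langle v\rangle_a\big)\,\omega(t)}{NBm^2}.
\end{equation}
It vanishes if $x_{m,a}(t)=v$. Otherwise it is positive, because the second
summand has absolute value less than $1/N$. Within a block the second summands
cancel, so the functions of a block add up to the constant
\[
  \beta:=\frac{5g2^{g-1}}{N}=\frac1{q(g+1)}.
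\]
The functions of all $qg$ blocks add up to $g/(g+1)$.

Next we assign an index $u\in U$ to each label $(m,a,v,\omega)$. The integers
$r\in[\frac14B,\frac34B)$ are those whose digits in the two highest positions
differ. One of these digits belongs to $r[g-1]$ and the other to $r[g-2]$.
Hence some $r$ in this range satisfies $r[a]=v$. Note that $r<m$. Choose
$u\in[2,d/2]$ with $u\equiv r\pmod m$. There are more than $L$ such $u$, so we
can give different indices to different labels. We call the chosen indices
\emph{special}. By construction, the index $u$ of the label $(m,a,v,\omega)$
satisfies
\begin{equation} \label{special}
  \tfrac14B\leq r_m(u)<\tfrac34B \qquad\text{and}\qquad x_{m,a}(u)=v.
\end{equation}
Let $\eta_u$ be the function \eqref{eta} of this label, and let $\eta_u:=0$ if
$u$ is not special. In both cases $\eta_u(u)=0$. Together with \eqref{ell},
this shows that the vectors given by
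\[
  p^t_u:=\frac{\ell_u(t)}{D}+\eta_u(t), \qquad t,u\in U,
\]
satisfy \eqref{rows}.

\subsection*{The index}

Each $p^t$ is an integer combination of the following vectors, which do not
depend on $t$:
\begin{itemize}
  \item three vectors in $\frac1D\Z^U$, with coefficients $1,t,t^2$;
  \item for each block, $g$ vectors in $\frac1N\Z^U$, whose coefficients are
    the entries of $x_{m,a}(t)$;
  \item for each block, four vectors in $\frac1{NBm^2}\Z^U$, with coefficients
    $1$, $y_{m,a}(t)$, $w_m(t)$, and $y_{m,a}(t)w_m(t)$.
\end{itemize}
This is read off from \eqref{hamming} and \eqref{eta}. Multiplying the orders
of these vectors modulo $\Z^U$, we get
\[
  [\Lambda:\Z^U]\leq D^3\cdot N^{qg^2}\cdot(NB^3)^{4qg}.
\]
We have $\log D=O(k)$, $\log N\leq\log k+O(g)$, and $\log(NB^3)=O(g^2)$. With
\eqref{digits} it follows that
\[
  \log\,[\Lambda:\Z^U]\leq k\log k+O(kg)
  =\log d\cdot\big(\log\log d+O(\sqrt{\log\log d}\,)\big).
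\]
This is the bound claimed in Theorem \ref{thm.main}.
\bigskip

It remains to check the hypothesis of Observation \ref{setup}. Suppose that
some $z\in\Lambda$ has all coordinates positive and coordinate sum $1$. Choose
integers $c_t$ with $z\equiv\sum_tc_tp^t\pmod{\Z^U}$. For a function $f$ of
$t\in U$ put $E[f]:=\sum_tc_tf(t)$. The map $E$ is linear, it sends
integer-valued functions to integers, and
\begin{equation} \label{zE}
  z_u\equiv\frac{E[\ell_u]}{D}+E[\eta_u]\pmod1 \qquad\text{for all } u\in U.
\end{equation}

\subsection*{I) Most coordinates lie on a parabola}

At most four coordinates of $z$ are $\frac14$ or larger. Hence there is a set
$I$ of at least $d/12$ consecutive integers in $(d/2,d)$ on which
$0<z_u<\frac14$. No index in $I$ is special, so
$z_u\equiv E[(t-u)^2]/D\pmod 1$ on $I$. The right-hand side is a polynomial in
$u$ of degree at most two. Therefore the third differences
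$z_{u+3}-3z_{u+2}+3z_{u+1}-z_u$ within $I$ are integers. They lie in $(-1,1)$,
so they vanish. Thus $z$ agrees on $I$ with a real polynomial
\[
  \varphi(u)=\frac{hu^2-2Tu+Y}{D}.
\]
The polynomial $\varphi(u)-E[(t-u)^2]/D$ takes integer values on $I$, so it is
an integer combination of $1$, $u$, and $\binom u2$. Consequently
\begin{equation} \label{phi}
  \varphi(u)\equiv\frac{E[(t-u)^2]}{D}\pmod1 \qquad\text{for all } u\in\Z.
\end{equation}
Comparing coefficients, we also see that $h,T,Y$ are integers with
\begin{equation} \label{moments}
  h\equiv E[1], \qquad T\equiv E[t], \qquad Y\equiv E[t^2] \pmod{D/4}.
\end{equation}
Recall that $NR^2$ divides $D/4$.

Put $s:=\sum_{u\in I}z_u\in(0,1]$. Cut $I$ into five intervals with at least
$d/70$ elements each. The first, the third, and the fifth each contain an index
$u$ with $0<\varphi(u)\leq70s/d$. These three indices lie in $[0,d]$ at mutual
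distance at least $d/70$. By Lagrange interpolation, the coefficient of $u^j$
in $\varphi$ is $O(s/d^{j+1})$. As $D=O(gd^3)$, we obtain
\begin{equation} \label{sizes}
  |h|=O(sg), \quad |T|=O(sgd), \quad |Y|=O(sgd^2), \quad
  \max_{u\in U}|\varphi(u)|=O(s/d).
\end{equation}

\subsection*{II) $\boldsymbol{h=0}$ or $\boldsymbol{h=1}$}

For special $u$ put $\zeta_u:=z_u-\varphi(u)$. By \eqref{zE} and \eqref{phi},
\begin{equation} \label{zeta}
  \zeta_u\equiv E[\eta_u]\pmod1.
\end{equation}
So $\zeta_u$ is a rational number with denominator at most $NB^3=k^{O(1)}$. On
the other hand, $\zeta_u>-\varphi(u)\geq-O(1/d)$. Hence $\zeta_u\geq0$. Since
$I$ contains no special index, \eqref{sizes} gives
\begin{equation} \label{total}
  \sum_{u\text{ special}}\zeta_u\leq1-s+O(Ls/d)\leq1-\frac s2.
\end{equation}

The sum of the $\zeta_u$ over any one block therefore lies in $[0,1)$. By
\eqref{zeta} it is congruent to $\beta E[1]$ modulo $1$. By \eqref{moments} it
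is thus congruent to $\beta h$, because $1/\beta$ divides $N$. Moreover,
$|\beta h|=O(1/q)$ is less than $\frac12$. If $h$ were negative, every block
would have sum $1+\beta h>\frac12$, contrary to \eqref{total}. So $h\geq0$, and
every block has sum exactly $\beta h$. Now \eqref{total} reads
\[
  \sum_{u\text{ special}}\zeta_u=\frac{hg}{g+1}\leq1-\frac s2.
\]
We conclude that $h\in\{0,1\}$. If $h=1$, then $s\leq2/(g+1)$, and
\eqref{sizes} improves to
\begin{equation} \label{Tsmall}
  |T|=O(d).
\end{equation}

\subsection*{III) Each block selects a vertex of the cube}

Fix a block $(m,a)$, and write $\zeta(v,\omega)$ for the number $\zeta_u$ that
belongs to the label $(m,a,v,\omega)$. We claim that there is a vector
$v^{m,a}\in\{0,1\}^g$ with
\begin{equation} \label{vanish}
  \zeta(v^{m,a},\omega)=0 \qquad\text{for all five functions } \omega.
\end{equation}
If $h=0$, then the whole block is zero and any vector will do.

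Let $h=1$. All $\zeta(v,\omega)$ lie in $[0,\beta]$, and $\beta<\frac12$. We
have
\begin{equation} \label{pairs}
  \zeta(v,\omega)+\zeta(v,-\omega)=2\zeta(v,0),
\end{equation}
because both sides lie in $[0,1)$ and are congruent modulo $1$ by \eqref{eta}
and \eqref{zeta}. Consider $f(v):=N\zeta(v,0)$. This function takes nonnegative
integer values, and by \eqref{pairs} and \eqref{zeta} it satisfies
\[
  \sum_vf(v)=\frac{N\beta}{5}=g2^{g-1}<N, \qquad
  f(v)\equiv E[\delta(x_{m,a}(t),v)]\pmod N.
\]
The right-hand side of the congruence is affine in $v$. Hence the alternating
sum of $f$ over any two-dimensional face is a multiple of $N$ of absolute value
less than $N$. So these sums vanish, and $f$ is affine.

The coefficient of $v_j$ in $f$ is congruent modulo $N$ to
$E[1]-2E[x_{m,a}(t)_j]$. It is odd, since $N$ is even and
$E[1]\equiv h=1\pmod N$. By Observation \ref{cube}, $f$ has a zero $v^{m,a}$.
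Now \eqref{pairs} and nonnegativity give \eqref{vanish}.

\subsection*{IV) $\boldsymbol{h=1}$ and $\boldsymbol{Y=T^2}$}

Fix $m\in\mathcal M$, and let $\rho_m\in[0,B)$ be the integer with
$\rho_m[a]=v^{m,a}$ for all $a$. Let $\omega\in\{1,w_m\}$. We subtract the
congruences \eqref{zeta} for the labels $(m,a,v^{m,a},\omega)$ and
$(m,a,v^{m,a},0)$. In view of \eqref{vanish}, the result is
\[
  E\big[(y_{m,a}-\langle v^{m,a}\rangle_a)\,\omega\big]\equiv0\pmod{NBm^2}.
\]
Summing over $a$ gives
\begin{equation} \label{residue}
  E[r_m-\rho_m]\equiv0, \qquad E[(r_m-\rho_m)w_m]\equiv0 \pmod{m^2}.
\end{equation}
For $t\in U$, abbreviate $r=r_m(t)$. Since $m$ divides $t-r$,
\begin{align*}
  (t-\rho_m)^2&=(t-r)^2+(r-\rho_m)(2t-r-\rho_m) \\
  &\equiv(r-\rho_m)(w_m(t)-\rho_m)\pmod{m^2}.
\end{align*}
Hence \eqref{residue} implies that $m$ divides $E[t-\rho_m]$ and that $m^2$
divides $E[(t-\rho_m)^2]$. By \eqref{moments}, this means
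\begin{equation} \label{crt}
  T\equiv h\rho_m\pmod m, \qquad Y-2\rho_mT+h\rho_m^2\equiv0\pmod{m^2}.
\end{equation}

Suppose that $h=0$. Then every $m\in\mathcal M$ divides $T$, so $R$ divides
$T$. But $|T|=O(gd)$ and $R\geq kd$, so $T=0$. Now \eqref{crt} shows that $R^2$
divides $Y$, and $|Y|=O(gd^2)$ gives $Y=0$. Thus $\varphi=0$, although
$\varphi$ is positive on $I$.

Therefore $h=1$. By \eqref{crt}, for every $m\in\mathcal M$,
\[
  Y-T^2=(Y-2\rho_mT+\rho_m^2)-(T-\rho_m)^2\equiv0\pmod{m^2}.
\]
So $R^2$ divides $Y-T^2$. By \eqref{sizes} and \eqref{Tsmall}, the number
$|Y-T^2|=O(gd^2)$ is less than $R^2$. Hence $Y=T^2$ and
\[
  \varphi(u)=\frac{(u-T)^2}{D}.
\]

\subsection*{V) No value of $\boldsymbol{T}$ is possible}

\subsubsection*{1) $\boldsymbol{2\leq T\leq d-1}$ and $\boldsymbol{T}$ is not
special}

By \eqref{zE} and \eqref{phi}, we have $z_T\equiv\varphi(T)=0\pmod1$. This
contradicts $0<z_T<1$.

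\subsubsection*{2) $\boldsymbol{T}$ is special}

Let $(m,a,v,\omega)$ be the label of $T$. By \eqref{crt}, we have
$\rho_m\equiv r_m(T)\pmod m$. From \eqref{special} and $m>\frac34B$ we get
$r_m(T)-m<0$ and $r_m(T)+m>B$. As $\rho_m\in[0,B)$, it follows that
$\rho_m=r_m(T)$. Thus $v^{m,a}=x_{m,a}(T)=v$, and $\zeta_T=0$ by
\eqref{vanish}. This gives $z_T=\varphi(T)+\zeta_T=0$, a contradiction.

\subsubsection*{3) $\boldsymbol{T\leq1}$ or $\boldsymbol{T\geq d}$}

Let $u:=0$ if $T\leq0$, let $u:=1$ if $T=1$, and let $u:=d$ if $T\geq d$. In
each case $u$ is not special and $\ell_u(T)\leq0$. Since $h=1$ and $Y=T^2$,
\eqref{moments} gives $E[\ell_u]\equiv\ell_u(T)\pmod{D/4}$. By \eqref{zE}, the
positive number $z_u-\ell_u(T)/D$ is a multiple of $\frac14$, so
\begin{equation} \label{last}
  z_u+\frac{|\ell_u(T)|}{D}\geq\frac14.
\end{equation}
As $\varphi\geq0$, the special coordinates of $z$ add up to at least
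$g/(g+1)$. Hence $z_u\leq1/(g+1)$. Furthermore, \eqref{Tsmall} and the bounds
on $\mu$, $\nu$, and $F$ give $|\ell_u(T)|=O(d^3)$, while $D\geq2gd^3$. So the
left-hand side of \eqref{last} is $O(1/g)$, which is impossible for large $d$.
\bigskip

Thus the vector $z$ does not exist. By Observation \ref{setup}, we have
$\sigma(d)\leq[\Lambda:\Z^U]$, and the proof of Theorem \ref{thm.main} is
complete.


\end{document}
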